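Claude

*Autonomous unpublished manuscript*

Article

# How Often Does the Least Absolute Relative Error Estimator Reach Its Target? The Sharp Constants 1/4 and 1/e for Positive Responses

**Abstract**

The least absolute relative error (LARE) estimator is a median in which each response is weighted by its own reciprocal. An ordinary sample median falls on each side of its target with probability at least 1/2, whatever the distribution. We ask how much of this property survives the weighting, for positive responses and with ties resolved upward. For independent responses and arbitrary fixed weights, the estimator reaches or exceeds the smallest of their LARE targets with probability at least $1/4$. For independent, identically distributed responses and equal weights, the worst-case probability tends to $1/e$. Both constants are sharp, neither needs a moment or density assumption, and no bound holds in the opposite direction. The second constant comes from a new inequality: if a compound Poisson variable has nonpositive mean and no downward jump is larger than any upward jump, then it is nonpositive with probability at least $1/e$. For strongly mixing functional time series and a deterministic bandwidth, the bounds $1/4$ (general kernel) and $1/e$ (uniform kernel) persist for local targets, up to an explicit remainder. This gives finite-sample upper confidence bounds.

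**Keywords:** relative error; functional data; median bias; Feige's inequality; compound Poisson distribution; strong mixing

**MSC:** 62G08; 62G15; 60E15

## 1. Introduction

Relative error criteria are used when the accuracy of a forecast is judged against the size of the outcome. They give large weights to small responses, so their theory usually rests on inverse moment conditions that cannot be checked from data. This paper determines what can be guaranteed about the position of the LARE estimator without such conditions.

Estimation by relative errors goes back at least to [1] and was developed for multiplicative models in [2]. The minimizer of the mean absolute relative error is a median of a reweighted law [3]. Ref. [4] proved that its empirical counterpart is consistent for responses bounded away from zero. For functional covariates, ref. [5] treated squared relative errors, and ref. [6] studied the kernel LARE estimator for independent data. Almulhim, Alamari and Laksaci [7] considered its almost complete convergence under strong mixing, assuming inverse moments of all orders. They name responses near zero and the construction of confidence intervals among the unresolved issues.

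The estimator of [7] is a weighted median whose weights depend on the responses. This suggests a question that does not seem to have been asked: *is the probability that it falls on a given side of its target bounded below, uniformly over all distributions?* For the ordinary median of an odd sample the bound is $1/2$, and any such bound yields confidence limits by sample splitting [8]. For least squares and least squares relative error there is no bound. If the response takes two values and one is very rare, both estimators usually return the common value, while both targets lie strictly between the two.

The closest results concern independent sums near their mean. Feige's conjecture [9] was recently deduced from the test of Vlassis and Thomas [10] in [11,12]. Ling [13] then proved Samuels' conjecture, and his bound was refined in [14]. Bernoulli sums at their mean are studied in [15–17]. The inequalities of Feige and Samuels place the threshold strictly above the mean, whereas our question places it at the mean. Feige's inequality gives only $1/(2e)$ here (Remark A1).

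We obtain the exact constants for positive responses: $1/4$ for independent observations, and $1/e$ for large i.i.d. samples with equal weights. The first follows from a gap in the range of the LARE score and a Bernoulli inequality. We prove that inequality directly but claim no priority for it, since it can also be extracted from the proof in [13]. The second is the main contribution. It needs an inequality for compound Poisson laws with jumps of both signs, which the results of [11–14] do not cover. We then transfer both bounds to mixing series, with an explicit remainder.

Section 2 describes the model and Section 3 states the results. Section 4 derives confidence bounds, Section 5 discusses computation, and Section 6 concludes. The proofs are in the appendices.

## 2. Functional Framework

### 2.1. Data

Let $(\mathcal F_i,\mathcal R_i)$, $i\ge1$, be copies of a pair $(\mathcal F,\mathcal R)$, where $\mathcal F$ lies in a space with semi-metric $D$ and $\mathcal R$ is real. The strong mixing coefficient $\alpha(q)$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over all $k$, all events $A$ determined by the pairs up to time $k$, and all events $A'$ determined by the pairs from time $k+q$ on.

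Fix a curve $F$ and a bandwidth $f$, and let $B=\{F':D(F,F')<f\}$. Following [7], set
$$\mathcal P=\mathbb P(\mathcal F\in B),\qquad \Phi=\max\Big\{\mathcal P^2,\ \sup_{i\ne j}\mathbb P(\mathcal F_i\in B,\ \mathcal F_j\in B)\Big\}.$$

### 2.2. Nonparametric Model

For a law $\nu$ on $(0,\infty)$, let $\theta(\nu)$ be the largest minimizer of $r\mapsto\int |y-r|y^{-1}\nu(dy)$. If $\int y^{-1}\nu(dy)=\infty$, then $\theta(\nu)=0$. We use three targets:

- $RE(F')$ is $\theta$ of the law of $\mathcal R$ given $\mathcal F=F'$;
- $RE_f(F)$ is $\theta$ of the law of $\mathcal R$ given $\mathcal F\in B$;
- $RE_f^-(F)=\inf_{F'\in B}RE(F')$.

For weights $w_i\ge0$, let $\hat\theta$ be the largest minimizer of
$$r\longmapsto\sum_{i=1}^n w_i\,\frac{|\mathcal R_i-r|}{\mathcal R_i},$$
with $\hat\theta=+\infty$ if all weights vanish. The kernel estimator $\widehat{RE}(F)$ of [7] corresponds to $w_i=\mathbf Q(D(F,\mathcal F_i)/f)$.

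For $r>0$ define the score
$$\psi_r(y)=\begin{cases} r/y,& 0<y<r,\\ -r/y,& y\ge r.\end{cases}$$
The largest minimizer of a convex function is at least $r$ exactly when its left derivative at $r$ is nonpositive. Hence
$$\theta(\nu)\ge r\iff\int\psi_r\,d\nu\le0,\qquad\quad \hat\theta\ge r\iff\sum_{i=1}^n w_i\psi_r(\mathcal R_i)\le0. \tag{1}$$
In particular, $RE_f(F)\ge RE_f^-(F)$. Everything below rests on the fact that **the score takes its values in $[-1,0]\cup[1,\infty)$**.

## 3. Main Results

We use the following assumptions.

**(H1)** The responses are positive almost surely.

**(H2)** The kernel $\mathbf Q$ is measurable, nonnegative and zero outside $[0,1)$. The bandwidth is deterministic and $\mathcal P>0$.

**(H3)** The sequence $(\mathcal F_i,\mathcal R_i)$ is strictly stationary.

*Discussion of the Assumptions*

No moment, density, smoothness or uniqueness condition is imposed, and the responses may come arbitrarily close to zero. Assumption (H1) creates the gap in the range of the score. Assumptions (H2) and (H3) are needed only for the time series results.

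**Theorem 1.** *Let $\mathcal R_1,\dots,\mathcal R_n$ be independent, with laws $\nu_1,\dots,\nu_n$ on $(0,\infty)$, and let $w_i\ge0$ be constants, not all zero. Then*
$$\mathbb P\Big(\hat\theta\ge\min_{i:\,w_i>0}\theta(\nu_i)\Big)\ge\frac14 .$$
*For every $n\ge2$ and equal weights, the constant is best possible.*

For i.i.d. pairs, Theorem 1 applies conditionally on the covariates. It therefore covers nearest-neighbor bandwidths with a fixed number of neighbors, and semi-metrics estimated from the curves.

A larger constant is available for a Poisson number of identically distributed scores.

**Theorem 2.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with values in $[-1,0]\cup[1,\infty)$ and $\mathbb E\xi_1\le0$. Let $N$ be an independent Poisson variable with any mean. Then*
$$\mathbb P(\xi_1+\dots+\xi_N\le0)\ge\frac1e .$$

The gap $(0,1)$ cannot be dropped. If $\xi_1\in\{-1,\varepsilon\}$ is centered and $\mathbb EN=\varepsilon^{-1/2}$, the probability tends to zero with $\varepsilon$.

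**Theorem 3.** *Let $c_n$ be the infimum of $\mathbb P(\hat\theta\ge\theta(\nu))$ over all laws $\nu$ on $(0,\infty)$, where $\hat\theta$ is computed with equal weights from $n$ i.i.d. responses with law $\nu$. For $n\ge2$,*
$$\frac1e-2\Big(\frac{\log(en)}{n}\Big)^{1/6}\le c_n\le\Big(1-\frac1n\Big)^n .$$
*In particular, $c_n\to1/e$.*

For dependent data, put $\delta(x)=4x\log_2(3/x)$, with $\delta(0)=0$, and
$$\Delta_n=n\,\inf_{q\ge1}\big\{2(q-1)\Phi+\delta(\alpha(q))\big\}.$$

**Theorem 4.** *Assume (H1)–(H3). Then, for every $n$,*
$$\mathbb P\big(\widehat{RE}(F)\ge RE_f^-(F)\big)\ge\frac14-\Delta_n. \tag{2}$$
*If the kernel is uniform, that is, $\mathbf Q=\mathbf 1_{[0,1)}$, then*
$$\mathbb P\big(\widehat{RE}(F)\ge RE_f(F)\big)\ge\frac1e-\mathcal P-\Delta_n. \tag{3}$$

For independent data, $\Delta_n=0$. If $\alpha(q)\le cq^{-a}$, the choice $q=\lceil\Phi^{-1/(a+1)}\rceil$ gives
$$\Delta_n=O\big(n\,\Phi^{a/(a+1)}\log(e/\Phi)\big).$$
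For example, let $a>1$, $\Phi=O(\mathcal P^2)$ and $\mathcal P=n^{-\gamma}$ with $(a+1)/(2a)<\gamma<1$. Then $\Delta_n\to0$, while the expected local sample size $n\mathcal P$ tends to infinity.

The next statement marks the limits of these results. In (b) and (c) the law of the data may depend on $n$, and $B$ is not the whole space.

**Proposition 1.**

*(a) For every $n$ and every positive statistic $T=T(\mathcal R_1,\dots,\mathcal R_n)$, the infimum of $\mathbb P(T\le\theta(\nu))$ over i.i.d. samples from two-point laws $\nu$ on $(0,\infty)$ is zero.*

*(b) The constant $1/e$ cannot be increased in Theorem 2. Nor can it be increased in (3), even for independent data with $\mathcal P\to0$ and $n\mathcal P\to\infty$.*

*(c) If $\rho_n\to0$ and $n\rho_n\to\infty$, there are series satisfying (H1)–(H3), with $\alpha(2)=0$ and $\Phi=O(\rho_n)$, for which the probabilities in (2) and (3) tend to zero under the uniform kernel.*

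When $\alpha(2)=0$ we have $\Delta_n\le2n\Phi$. Part (c) therefore shows that the threshold $\Phi\asymp1/n$ has the right order for such series.

## 4. Application to Confidence Bounds for Functional Time Series

We use the splitting principle of [8]. Take $m$ stretches of $n$ consecutive observations, at mutual time distance at least $\ell$. Compute $\widehat{RE}(F)$ on each, and let $U$ be the largest value.

**Corollary 1.** *Assume (H1)–(H3), and let $c$ be the right side of (2). Then*
$$\mathbb P\big(RE_f^-(F)\le U\big)\ge1-(1-c)^m-(m-1)\alpha(\ell).$$
*For the uniform kernel, the same holds for $RE_f(F)$, with $c$ the right side of (3).*

If $|RE(F')-RE(F)|\le Cf^b$ on $B$, then $U+Cf^b$ is an upper confidence bound for $RE(F)$ at the same level. No variance or density has to be estimated.

When $n\Phi$ is not small, one may keep only every $\ell$th observation. For a stretch of $n$ retained observations, the choice $q=1$ gives $\Delta_n\le n\,\delta(\alpha(\ell))$, whatever the bandwidth.

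For i.i.d. responses, an upper bound can also be obtained by inverting the test of [10]. Corollary 1 uses only the estimator itself and allows dependence. By Proposition 1(a), no positive statistic is a distribution-free lower confidence bound.

## 5. Computational Aspects

By (1), $\hat\theta$ is the largest observed response $r$ with $\sum_iw_i\psi_r(\mathcal R_i)\le0$, provided some weight is positive. It is found by sorting and one cumulative sum. Table 1 gives the smallest $m$ for which $1-(1-c)^m$ reaches a given level, with the remainder terms ignored.

**Table 1.** Number of stretches needed.

| Constant $c$ | 90% | 95% | 99% |
|---|---|---|---|
| $1/(2e)$, from Feige's inequality | 12 | 15 | 23 |
| $1/4$, general kernel | 9 | 11 | 17 |
| $1/e$, uniform kernel | 6 | 7 | 11 |

The lower bound of Theorem 3 exceeds $1/4$ only for very large $n$. For independent data and a small ball, however, (3) is close to $1/e$ at every sample size.

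## 6. Conclusions and Prospects

For independent positive responses, the LARE estimator keeps one side of the balance property of the median. Its probability of reaching the target is at least $1/4$, and the worst case for large i.i.d. samples with equal weights tends to $1/e$. Under strong mixing these bounds hold up to the remainder in Theorem 4.

Several questions remain. We do not know whether $1/e$ can replace $1/4$ in (2), for every kernel, when the ball is small. We have $c_2=1/4$, but we have not determined $c_n$ for $n\ge3$. Responses of both signs, and bandwidths selected using the responses, are not covered.

## Appendix A

We quote two results.

**Lemma A1** (Feige's inequality; [11], Corollary 1.2; see also [12,13]). *If $S$ is a sum of independent nonnegative variables with means at most 1, then $\mathbb P(S<\mathbb ES+1)\ge1/e$.*

**Lemma A2** (Dance [19]). *If $S$ is a sum of independent $[0,1]$-valued variables and $\mu=\mathbb ES$, then $\mathbb P(S\le1)\le\max(1+\mu,e)\,e^{-\mu}$.*

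Since $e^\mu\ge e\mu$ and $e^\mu\ge\mu+\mu^2$ for $\mu\ge0$, Lemma A2 gives
$$\mathbb ES\cdot\mathbb P(S\le1)\le1. \tag{A1}$$
Poisson laws are total variation limits of binomial laws with the same mean. So (A1) also holds for finite linear combinations of independent Poisson variables with coefficients in $[0,1]$.

We also use three standard facts.

- The total variation distance between the binomial law with parameters $n,p$ and the Poisson law with mean $np$ is at most $p$ [20].
- Two variables bounded in absolute value by 1, with mixing coefficient at most $\alpha$, have covariance at most $4\alpha$ in absolute value [21].
- Let $Y=\sum_l x_lN_l$ be a finite sum, with independent Poisson variables $N_l$ of means $\lambda_l$. If $g$ has at most linear growth, then
$$\frac{\partial}{\partial\lambda_l}\mathbb Eg(Y)=\mathbb E[g(Y+x_l)-g(Y)],\qquad \operatorname{Cov}(Y,g(Y))=\sum_l\lambda_lx_l\,\mathbb E[g(Y+x_l)-g(Y)]. \tag{A2}$$

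Since $\hat\theta>0$, every lower bound below is trivial when the target is zero. We assume that it is positive.

## Appendix B. Proof of Theorem 1

**Lemma A3.** *Let $T=\sum_i x_iB_i$, where $x_i>0$ and the $B_i$ are independent Bernoulli variables with parameters $p_i\le1/2$. Then $\mathbb P(T\le\mathbb ET)\ge1/4$.*

**Proof.** We vary two parameters at a time, as in [22], and merge variables, a device also used in [9]. Call $i$ interior if $0<p_i<1/2$, and use induction on the number of interior indices.

Suppose there is at most one. Its variable, if present, vanishes with probability at least $1/2$. The centered sum of the others is symmetric, so it is nonpositive with probability at least $1/2$. This gives the bound.

Now let 1 and 2 be interior. Let their parameters move on the segment
$$I=\{z\in[0,1/2]^2:\ x_1z_1+x_2z_2=x_1p_1+x_2p_2\},$$
which keeps $\mathbb ET$ fixed. Write
$$\mathbb P(T\le\mathbb ET\mid B_1,B_2)=g_0+g_1B_1+g_2B_2+HB_1B_2 .$$
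At $z\in I$ the probability is $\phi(z)=g_0+g_1z_1+g_2z_2+Hz_1z_2$. If $\phi$ is minimized at an endpoint of $I$, the induction hypothesis applies there.

Otherwise $H<0$, because $z_1z_2$ is concave along $I$, and the derivative along $I$ vanishes at the minimizer $z$. Let $(t,t)$ be the point of $I$ on the diagonal. Then $\phi(t,t)=\phi(z)+H(t-z_1)(t-z_2)$. Replace $B_1$ and $B_2$ by one common Bernoulli variable with parameter $t$. The mean is unchanged, and the probability becomes
$$\phi(t,t)+H(t-t^2)=\phi(z)+H\big[t(1-z_1-z_2)+z_1z_2\big]\le\phi(z).$$
The merged sum has fewer interior indices, so $\phi(z)\ge1/4$. ∎

**Proof of Theorem 1.** Discard the zero weights, and put $r=\min_i\theta(\nu_i)$ and $\xi_i=\psi_r(\mathcal R_i)$. By (1), $\mathbb E\xi_i\le0$.

Let $\eta$ be the law of one $\xi_i$. It has no atom at zero. Put $A=\mathbb E\max(-\xi_i,0)>0$ and $A'=\mathbb E\max(\xi_i,0)\le A$. Writing $\epsilon_x$ for the unit mass at $x$, we have
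$$\eta=\frac1A\iint_{x<0<v}\big(v\,\epsilon_x+|x|\,\epsilon_v\big)\,\eta(dx)\,\eta(dv)+\Big(1-\frac{A'}A\Big)\eta|_{[-1,0)} .$$
Thus $\eta$ is a mixture of negative constants and of centered laws on two points $x,v$ with $|x|\le1\le v$. The upper point has probability $|x|/(|x|+v)\le1/2$. Conditionally on the mixture components, Lemma A3 gives $\mathbb P(\sum_iw_i\xi_i\le0)\ge1/4$. Now apply (1).

For sharpness, let $0<\varepsilon<1$. Let $\mathcal R_1$ and $\mathcal R_2$ equal $1/(1+\varepsilon)$ with probability $1/(2+\varepsilon)$, and 1 otherwise. Let the other responses equal $n/\varepsilon$. The smallest target is 1, and $\hat\theta\ge1$ exactly when $\mathcal R_1=\mathcal R_2=1$. The probability of this event tends to $1/4$ as $\varepsilon\to0$. ∎

**Remark A1.** After this decomposition, take the weighted two-point variable whose negative value is largest in modulus. It takes that value with probability at least $1/2$. Applying Lemma A1 to the others gives the weaker constant $1/(2e)$.

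## Appendix C. Proof of Theorem 2

The function $\Psi$ below is the Poisson form of a bound of Ling ([13], Claim 3.2), and the use of a conditional variance is also his idea. In his argument it suffices that this variance is nonnegative. Downward jumps contribute to it with the opposite sign, so a quantitative lower bound is needed. Steps 4 and 5 supply it.

**Step 0. Reduction to finitely many jumps.** For an integer $k\ge1$, replace $\xi_i$ by $\min(k,\lfloor k\xi_i\rfloor/k)$. The hypotheses are preserved, and the random sums converge almost surely as $k\to\infty$. Since $(-\infty,0]$ is closed, the bound passes to the limit. It therefore suffices to treat
$$Y=Y_1-Y_2,\qquad Y_1=\sum_jv_jN_j,\qquad Y_2=\sum_ku_kN_k',\qquad 0<u_k\le1\le v_j .$$
Here the sums are finite, the $N_j$ and $N_k'$ are independent Poisson variables with means $\lambda_j$ and $\lambda_k'$, and $\mathbb EY\le0$. We may assume that some $\lambda_k'$ is positive, since otherwise $Y=0$.

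**Step 1. An extremal counterexample.** Let $\Theta$ be the closed set of parameters obtained from the given ones by decreasing the $\lambda_j$ and increasing the $\lambda_k'$. On $\Theta$ define
$$p=\mathbb P(Y\le0),\qquad G=\mathbb E\max(-Y,0),\qquad d=-\mathbb EY,\qquad \Psi=\log p+1-\frac{dp}{G}.$$
We have $p>0$, $G>0$ and $0\le d\le G$. It is enough to prove $\Psi\ge0$, since this gives $\log p\ge-1$.

Suppose $\Psi<0$ somewhere. We have $\Psi\ge\log p$, and $p\to1$ uniformly as $\max_k\lambda_k'\to\infty$. Hence $\Psi$ attains a negative minimum on $\Theta$, and from now on we work at a minimizer.

There $p<1$, so some $\lambda_j$ is positive. Discard the indices with $\lambda_j=0$. Since $\Psi$ is invariant under scaling of $Y$, we may divide all jumps by the smallest remaining $v_j$. Thus $\min_jv_j=1$, and still $u_k\le1$.

Let $X$ have the law of $-Y$ given $Y\le0$. Put
$$M=\mathbb EX=G/p,\qquad V=\operatorname{Var}X,\qquad s=d/M,\qquad \kappa=1-s,$$
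$$\mu_1=\mathbb EY_1,\qquad \mu_2=\mathbb EY_2,\qquad \sigma^2=\operatorname{Var}Y_2=\sum_k\lambda_k'u_k^2\le\mu_2 .$$
Since $0\le s\le p<1$, we have $0<\kappa\le1$. The inequality $\Psi<0$ reads
$$p<e^{-\kappa}. \tag{A3}$$

**Step 2. First-order conditions.** Write $\partial_j$ and $\partial_k'$ for the derivatives in $\lambda_j$ and $\lambda_k'$. Put $a_j=\mathbb P(X<v_j)$ and $b_k=\mathbb P(0<Y\le u_k)/p$. By (A2),
$$\partial_jp=-pa_j,\qquad \partial_jG=-p\,\mathbb E\min(X,v_j)\ge-pv_j,$$
$$\partial_k'p=pb_k,\qquad \partial_k'G=pu_k+\mathbb E\big[(u_k-Y)\mathbf 1_{\{0<Y\le u_k\}}\big]\le p(u_k+b_k).$$
For the rate of a jump of signed size $x$ we have $\partial d=-x$, and so
$$Mp\,\partial\Psi=\kappa M\,\partial p+s\,\partial G+px .$$
Minimality gives $\partial_j\Psi\le0$ and $\partial_k'\Psi\ge0$. The first condition yields $-\kappa Ma_j-sv_j+v_j\le0$, that is,
$$Ma_j\ge v_j. \tag{A4}$$
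In particular, $M\,\mathbb P(X<1)\ge1$ and $M\ge1$. Set
$$y=\kappa(M-1)\in[0,M-1],$$
so that $\kappa M+s=1+y$. The second condition yields $\kappa Mb_k+s(u_k+b_k)-u_k\ge0$, that is,
$$b_k\ge\frac{\kappa u_k}{1+y}. \tag{A5}$$

**Step 3. Two covariance identities.** Apply the second formula in (A2) to $g(x)=(-x-M)\mathbf 1_{\{x\le0\}}$, with $M$ held fixed. Its left side is $-pV$. By (A4) and (A5), the increments on its right side satisfy
$$\partial_jG-M\partial_jp\ge0,\qquad \partial_k'G-M\partial_k'p\le p\big(u_k-(M-1)b_k\big)\le\frac{pu_k}{1+y}.$$
Therefore
$$V\le\frac{\sigma^2}{1+y}. \tag{A6}$$
Next apply the same formula to $g(x)=\mathbf 1_{\{x\le0\}}$. The left side is $p(d-M)=-p\kappa M$. Using (A4)–(A6), we get
$$\kappa M=\sum_j\lambda_jv_ja_j+\sum_k\lambda_k'u_kb_k\ \ge\ \frac{\mu_1}{M}+\frac{\kappa\sigma^2}{1+y}\ \ge\ \frac{\mu_1}{M}+\kappa V. \tag{A7}$$

**Step 4. A nonnegative test function.** Let
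$$h(x)=(x-M-1)^2-M^2\mathbf 1_{\{x<1\}}\ge0,\qquad W=\mathbb Eh(X).$$
By (A4),
$$W=V+1-M^2\,\mathbb P(X<1)\le V+1-M .$$
Inserting $V\ge M-1+W$ in (A7) gives
$$\mu_1\le\kappa M(1-W). \tag{A8}$$
Since $\mu_2=sM+\mu_1$ and $\kappa M\ge y$, it follows that $\mu_2\le M-yW$. Inserting the same bound on $V$ in (A6) gives
$$\sigma^2\ge(1+y)(M-1+W)\ge M-1+y^2+(1+y)W .$$
Hence $\Gamma:=1+\sigma^2-\mu_2$ satisfies
$$1\ge\Gamma\ge y^2+(1+2y)W .$$
So $y\le1$. Then $1+2y\ge e^y$, and
$$\Gamma\ge e^yW. \tag{A9}$$

**Step 5. The contradiction.** By (A8), $\sum_j\lambda_j\le\mu_1\le\kappa M=\kappa+y$. Thus $\mathbb P(Y_1=0)\ge e^{-\kappa-y}$. On this event $Y\le0$ and $-Y=Y_2$. Also $\mathbb Eh(Y_2)>0$, because $h(0)>0$. By independence and (A3),
$$W\ge\frac{\mathbb P(Y_1=0)}{p}\,\mathbb Eh(Y_2)>e^{-y}\,\mathbb Eh(Y_2).$$
With (A9), this gives $\Gamma>\mathbb Eh(Y_2)$.

On the other hand, with $z=\mu_2-1$,
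$$\mathbb Eh(Y_2)-\Gamma=(M-z)^2+z-M^2\,\mathbb P(Y_2<1).$$
If $z\le0$, this is at least $z^2-z(2M-1)\ge0$. If $z>0$, the Cauchy–Schwarz inequality gives $(1+z)\big((M-z)^2+z\big)\ge M^2$, while (A1) gives $\mathbb P(Y_2<1)\le1/(1+z)$. In both cases $\mathbb Eh(Y_2)\ge\Gamma$, a contradiction. ∎

## Appendix D. Proof of Theorem 3

For the upper bound, let $\mathcal R=1/(n-1+\varepsilon)$ with probability $1/(n+\varepsilon)$, and $\mathcal R=1$ otherwise. The target is 1. By (1), $\hat\theta\ge1$ exactly when all $n$ responses equal 1. Let $\varepsilon\downarrow0$.

For the lower bound, extend the sample to an infinite sequence. Put $\xi_i=\psi_{\theta(\nu)}(\mathcal R_i)$, $S_k=\xi_1+\dots+\xi_k$ and $\pi=\mathbb P(\xi_1>0)$. Since $\mathbb E\xi_1\le0$, the gap in the range gives $\pi\le1/2$. Let $\tau=(\log(en)/n)^{1/6}\le1$. We show that $\mathbb P(S_n\le0)\ge1/e-2\tau$.

*Case 1: $n\pi>\tau^{-2}$.* Lower the probability of a positive score to $\pi-1/n$, keeping the conditional laws given the sign. Under the new law $\mathbb ES_n\le-1$. By Lemma A1 for the variables $\xi_i+1$, the event $S_n<0$ then has probability at least $1/e$.

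The Kullback–Leibler divergence of the new law from the old, per observation, is at most the chi-square divergence
$$\frac{1}{n^2\pi(1-\pi)}\le\frac{2}{n^2\pi}.$$
By Pinsker's inequality, the two laws of the sample are within total variation distance $(n\pi)^{-1/2}<\tau$.

*Case 2: $n\pi\le\tau^{-2}$.* Let $N$ be an independent Poisson variable with mean $n-k$, where $k=\sqrt{n\log n}$. Bernstein's inequality gives $\mathbb P(N>n)\le e^{-k^2/(2n)}=n^{-1/2}\le\tau$. Moreover,
$$\mathbb E|n-N|\le\sqrt{k^2+n}=n\tau^3 .$$
If $N\le n$ and none of $\xi_{N+1},\dots,\xi_n$ is positive, then $S_n\le S_N$. By Theorem 2,
$$\mathbb P(S_n\le0)\ge\frac1e-\tau-\pi n\tau^3\ge\frac1e-2\tau. \qquad\blacksquare$$

## Appendix E. Proof of Theorem 4

The scores have atoms in general, so we need a decoupling bound that does not move the threshold. The binary decomposition below is the classical one for triangular truncation [23].

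**Lemma A4.** *Let $X$ and $Z$ be real variables with mixing coefficient at most $\alpha\le1/4$. Let $Z^*$ be a copy of $Z$ independent of $X$. Then, for every $t$,*
$$\mathbb P(X+Z\le t)\ge\mathbb P(X+Z^*\le t)-\delta(\alpha).$$

**Proof.** Let $H$ be the distribution function of $Z$, and let $U_0$ be an independent uniform variable. Then $U_1=H(Z-)+U_0\,(H(Z)-H(Z-))$ is uniform, and $U_1<H(z)$ implies $Z\le z$. For an integer $L\ge1$, define the $L$-bit integers
$$a=\lfloor2^LU_1\rfloor,\qquad b=\min\big(\lfloor2^LH(t-X)\rfloor,\ 2^L-1\big).$$
If $a<b$, then $X+Z\le t$. If $a$ and $b$ were independent, the probability of $a<b$ would be $2^{-L}\mathbb Eb\ge\mathbb P(X+Z^*\le t)-2^{-L}$.

Splitting according to the first bit at which $a$ and $b$ differ gives
$$\mathbf 1_{\{a<b\}}=\sum_{l=0}^{L-1}\ \sum_{\omega\in\{0,1\}^l}\mathbf 1_{\{a\text{ begins with }\omega0\}}\,\mathbf 1_{\{b\text{ begins with }\omega1\}}.$$
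The inner sum is the average, over independent random signs $e_\omega$, of the product
$$\Big(\sum_\omega e_\omega\mathbf 1_{\{a\text{ begins with }\omega0\}}\Big)\Big(\sum_\omega e_\omega\mathbf 1_{\{b\text{ begins with }\omega1\}}\Big).$$
Both factors are bounded by 1. After integrating out $U_0$, they are functions of $Z$ and of $X$. So each level $l$ differs in expectation from its value under independence by at most $4\alpha$.

The total loss is at most $2^{-L}+4L\alpha$. Take $L=\lceil\log_2(1/\alpha)\rceil$, or let $L\to\infty$ if $\alpha=0$. ∎

**Proof of Theorem 4.** Let $r$ be the target in (2) or (3). Put $\xi_i=w_i\psi_r(\mathcal R_i)$ and $S_i=\xi_1+\dots+\xi_i$, with $S_i=0$ for $i\le0$. Define $\xi_i^*$ and $S_i^*$ in the same way from i.i.d. copies of $(\mathcal F,\mathcal R)$, independent of the data.

Fix $i$, $q$ and $t$, and let $g(s,x)=\mathbf 1_{\{s+x\le t\}}-\mathbf 1_{\{s\le t\}}$. Then
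$$\mathbb P(S_{i-1}+\xi_i\le t)-\mathbb P(S_{i-1}+\xi_i^*\le t)=\mathbb Eg(S_{i-1},\xi_i)-\mathbb Eg(S_{i-1},\xi_i^*).$$
For fixed $x$, the function $g(\cdot,x)$ has constant sign, and it vanishes if $x=0$. Hence
$$|g(s,x)-g(s',x)|\le\mathbf 1_{\{x\ne0,\ s\ne s'\}}.$$
A score is nonzero only if its covariate lies in $B$. Replacing $S_{i-1}$ by $S_{i-q}$ therefore changes each of the two expectations by at most $(q-1)\Phi$. After this replacement, Lemma A4 bounds their difference below by $-\delta(\alpha(q))$.

Use this conditionally on $t=-\sum_{i<j\le n}\xi_j^*$, sum over $i$, and optimize over $q$. This gives
$$\mathbb P(S_n\le0)\ge\mathbb P(S_n^*\le0)-\Delta_n .$$

If $r=RE_f^-(F)$, Theorem 1, applied conditionally on the i.i.d. covariates, gives $\mathbb P(S_n^*\le0)\ge1/4$. When all weights vanish, $S_n^*=0$ and there is nothing to prove.

If the kernel is uniform and $r=RE_f(F)$, then $S_n^*$ is a sum of a binomial number of i.i.d. scores. By (1), these scores satisfy the hypotheses of Theorem 2. Replacing the binomial number by a Poisson number costs at most $\mathcal P$, so $\mathbb P(S_n^*\le0)\ge1/e-\mathcal P$.

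In both cases, (1) completes the proof. ∎

## Appendix F. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** (a) This is the argument of Bahadur and Savage [18]. Let $\nu$ put mass $\varepsilon$ at a point $y<\min\{\varepsilon,T(1,\dots,1)\}$ and the rest at 1. By (1), $\theta(\nu)=y$. Hence $\mathbb P(T\le\theta(\nu))\le n\varepsilon$.

(b) Let the number $K$ of scores be Poisson or binomial, with mean $\Lambda\to\infty$. Put $v=(1+\varepsilon)\Lambda$. Let each response in the ball equal $1/v$ with probability $1/(v+1)$, and 1 otherwise. The target is 1, and the centered scores take the values $v$ and $-1$.

With probability tending to one, $K\le v$. On that event, the sum is nonpositive exactly when no score equals $v$. The probability of this tends to $e^{-1/(1+\varepsilon)}$, and $\varepsilon>0$ is arbitrary.

(c) Let $\beta_i$ and $\beta_i'$ be independent Bernoulli variables with parameters $\rho_n$ and $n^{-2}$. Fix $F'\notin B$. For $\eta>0$, set
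$$(\mathcal F_i,\mathcal R_i)=\begin{cases}(F,\ 1/(1+\eta))&\text{if }\beta_i<\beta_{i+1},\\ (F,\ 1)&\text{if }\beta_i>\beta_{i+1},\text{ or if }\beta_i=\beta_{i+1}\text{ and }\beta_i'=1,\\ (F',\ 1)&\text{otherwise.}\end{cases}$$
This series is stationary, $\alpha(2)=0$, and $\Phi\le\mathcal P\le2\rho_n+n^{-2}$. The weighted score at $r=1$ is
$$\xi_i=\beta_{i+1}-\beta_i+\eta\,\mathbf 1_{\{\beta_i<\beta_{i+1}\}}-\beta_i'\,\mathbf 1_{\{\beta_i=\beta_{i+1}\}}.$$
Choose $\eta$ so that $\mathbb E\xi_i=0$, and take the same conditional law at every point of $B$. Both targets then equal 1.

With probability tending to one, $\beta_1=\beta_{n+1}=0$, all of $\beta_1',\dots,\beta_n'$ vanish, and some $\beta_i$ with $i\le n$ equals 1. Then $\sum_{i\le n}\xi_i\ge\eta>0$, so $\widehat{RE}(F)<1$. ∎

**Proof of Corollary 1.** Let $A_j$ be the event that the $j$th estimate is below the target. By stationarity and Theorem 4, $\mathbb P(A_j)\le1-c$. Applying the definition of $\alpha(\ell)$ a total of $m-1$ times gives
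$$\mathbb P(A_1\cap\dots\cap A_m)\le(1-c)^m+(m-1)\alpha(\ell). \qquad\blacksquare$$
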